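\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spn}{span}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Computing the Permanent Whenever the Subpermanents\\ Form a Small Tree Tensor Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subpermanents of a complex $N\times N$ matrix $A$ form a tensor with one binary index for each row and each column. Let $D(A)$ be the least bond dimension of an exact tree tensor network for this tensor, taken over all trees. We determine $\log D(A)$ up to constant factors for every matrix, in terms of a width parameter that involves only ranks of submatrices. We then give a deterministic algorithm that computes the permanent with $(N D(A))^{O(1)}$ arithmetic operations. Its only input is $A$; no factorization, ordering or tree is supplied. The matrices with polynomial bond dimension thus form an explicit tractable class, which contains those of bounded rank, bounded rank-width or logarithmic treewidth. Both results extend to hafnians. For invertible $A$, the running time is also polynomial in $N$ and the least exact bond dimension of the output state of the associated linear optical circuit. The exponent in the running time is an absolute constant, but a large one.
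\end{abstract}

\section{Introduction}

The permanent of a matrix $A\in M_{N\times N}(\C)$ is the sum
\[
\per(A)=\sum_{\pi\in S_N}\prod_{i=1}^N A_{i,\pi(i)}
\]
over all permutations of $\{1,\ldots,N\}$. Ryser's formula evaluates it with $O(N2^N)$ operations \cite{Ryser}, and the problem is \#P-hard \cite{Valiant}. Randomized polynomial time algorithms achieve additive error $\varepsilon\|A\|^N$ for all matrices \cite{Gurvits} and relative error $\varepsilon$ for nonnegative ones \cite{JSV}. This article is about exact computation, where the known polynomial time algorithms need special structure.

Some of them reduce the permanent to determinants, as for planar graphs \cite{Kasteleyn} and Cauchy matrices \cite{Borchardt}. Others divide the rows and columns recursively into parts that interact weakly. Barvinok treated matrices of rank $r$ in time $N^{O(r)}$ \cite{Barvinok}. Cifuentes and Parrilo treated matrices whose bipartite graph has treewidth $t$ in time $2^{O(t)}N^{O(1)}$ \cite{CP}. Anwar recently gave a polynomial time algorithm for every fixed rank-width, which covers inverses of banded matrices \cite{Anwar}. Over $\C$, its exponent grows with the rank-width.

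Temme and Wocjan \cite{TW} approached the problem through entanglement. They wrote $\per(A)$ as an amplitude of the linear optical circuit
\[
\Phi_A:\C[X_1,\ldots,X_N]\to\C[X_1,\ldots,X_N],\qquad X_i\mapsto\sum_jA_{ij}X_j .
\]
When $A$ is given as a short product of block diagonal matrices with blocks of size at most two, they showed that the output state $\psi_A=\Phi_A(X_1\cdots X_N)$ is a matrix product state of small bond dimension. They proposed matrix product operators as a route to further classes. This raises two questions. Exactly which matrices can such methods reach? And can all of these matrices be handled efficiently when their structure is not given in advance? We answer both questions for exact tree tensor networks representing the subpermanents.

The coefficient of $\prod_{j\in T}X_j$ in $\Phi_A(\prod_{i\in S}X_i)$ is the subpermanent $\per A[S,T]$. These numbers form a tensor with $2N$ binary indices. Let $D(A)$ be the least bond dimension of a tree tensor network for it, over all trees. Matrix product operators for $\Phi_A$, in any ordering of the modes, give networks of this kind. Similarly, let $\chi(A)$ be the least bond dimension of a tree tensor network for the state $\psi_A$.

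The relevant matrix invariant is the following. A \emph{line} of a matrix $B$ is a row or a column, and $B-Z$ denotes $B$ with a set $Z$ of lines deleted. Put
\begin{equation}\label{eq:h}
\rho_p(B)=\min_Z\big(\rk(B-Z)+p|Z|\big),\qquad h(B)=\int_0^1\rho_p(B)\,\frac{dp}{p}.
\end{equation}
We call $h(B)$ the \emph{multiscale rank} of $B$. The width $w(A)$ is defined like rank-width, with $h$ in place of the rank; see Definition~\ref{def:width}.

\bigskip
\noindent{\bf Main result:} Let $A\in M_{N\times N}(\C)$.
\begin{enumerate}
\item We have $e^{w(A)/11}\le D(A)\le e^{4w(A)}$. In particular, a family of matrices has polynomial bond dimension if and only if $w(A)=O(\log N)$.
\item Given only the entries of $A$, a deterministic algorithm computes $\per(A)$ with $(N D(A))^{O(1)}$ arithmetic operations and zero tests.
\item If $A$ is invertible, then $D(A)\le(2\chi(A))^{O(1)}$, so the algorithm uses $(N\chi(A))^{O(1)}$ operations.
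\end{enumerate}

\bigskip
Networks with cycles do not enlarge the class, provided that they can be contracted efficiently. In the terminology of Austrin, Kaski and Kubjas, $D(A)$ is the socket width of the tensor of subpermanents. It is therefore a lower bound on the cost of contracting any network that evaluates the corresponding multilinear form \cite[Theorem 1.4]{AKK}. So on each individual matrix, our algorithm is within a polynomial of the best such network, even one designed for that matrix.

Treewidth $t$ gives $w(A)=O(t)$, and rank or rank-width $r$ gives $w(A)=O(r\log N)$. The classes of \cite{Barvinok,CP,Anwar,TW} are thus covered, with worse constants in the exponents. Treewidth and rank-width correspond to the two ends of the integral in \eqref{eq:h}, and Corollary~\ref{cor:blocks} gives a class that uses the scales in between. Part 3 concerns only the final state, whereas Vidal's simulation method \cite{Vidal} needs little entanglement throughout the circuit. It leads to an exact classical algorithm for boson sampling \cite{AA} with one photon per mode when $\chi(A)$ is polynomial (Corollary~\ref{cor:sampling}). The samplers of \cite{OLFJ,NG} rely on treewidth instead.

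Building a network on a \emph{given} tree is routine. The new work lies in a lower bound on the bond dimension that holds whatever cancellations occur among the subpermanents, and in the search for the tree. For general polynomials, finding an optimal ordering for a matrix product representation is NP-hard \cite{BDGT}. Our search follows the splitting scheme of Oum and Seymour \cite{OS}. Applied to the ordinary rank, that scheme would give only the bound $N^{O(\log D(A))}$, and it does not apply directly to $h$, which is not integer valued. A different parameter that mixes sparse and dense cuts was studied by S{\ae}ther and Telle \cite{ST}.

\section{Permanent as an amplitude of a tree tensor network}

\subsection{Multivariate polynomials and subpermanents}

It is convenient to treat rows and columns alike. Let $V$ be a set of $n\ge2$ indices, and let $Q$ be a symmetric complex matrix indexed by $V$. For $S\subseteq V$ write $x_S=\prod_{v\in S}x_v$ and $S^c=V\setminus S$. In the algebra $\C[x_v:v\in V]/(x_v^2:v\in V)\cong(\C^2)^{\otimes V}$, define
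\[
H_Q=\prod_{\{u,v\}}(1+Q_{uv}x_ux_v)=\sum_{S\subseteq V}\haf(Q[S,S])\,x_S ,
\]
where the product runs over pairs of distinct indices. The hafnian $\haf$ is the sum of the weights of all perfect matchings.

To a possibly rectangular matrix $A$ we associate
\[
Q=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix},
\]
with $V$ the set of lines of $A$. The coefficients of $H_Q$ are then the subpermanents $\per A[S,T]$. Here the empty permanent is $1$, and $\per A[S,T]=0$ if $|S|\ne|T|$. For square $A$, the coefficient of $x_V$ is $\per(A)$.

A \emph{tree on $V$} is a rooted binary tree with leaf set $V$. The set of leaves below a node is a \emph{cluster}. A \emph{tree tensor network} assigns to each cluster $X$ a list of vectors in $(\C^2)^{\otimes X}$. At a leaf they are given explicitly. At an inner node they are given as linear combinations of tensor products of vectors from the lists of the two children. The root carries the single vector being represented. The length of the longest list is the \emph{bond dimension}.

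The \emph{Schmidt space} of a vector at $X$ consists of the vectors obtained by applying a linear functional to the tensor factors in $X^c$. Its dimension is the \emph{Schmidt rank} at $X$. In any network, the Schmidt space lies in the span of the list at $X$. We will see in Lemma~\ref{lem:evaluate} that all lists can be reduced to bases of the Schmidt spaces.

\begin{definition}\label{def:width}
For a tree $\cT$ on $V$, let $D(Q,\cT)$ be the largest Schmidt rank of $H_Q$ at a cluster of $\cT$. Write $h(X)=h(Q[X,X^c])$, and put
\[
D(Q)=\min_{\cT}D(Q,\cT),\qquad w(Q)=\min_{\cT}\ \max_{X\text{ a cluster of }\cT}h(X).
\]
When $Q$ is associated to $A$, we write $D(A)$ and $w(A)$.
\end{definition}

The number $\chi(A)$ is defined like $D(Q)$, using the vector $\psi_A\in\bigotimes_j\C[X_j]$ and trees on the $N$ columns.

For a matrix $B$, let $R(B)$ be the rank of the matrix $(\per B[S,T])_{S,T}$, where $S$ and $T$ range over all sets of rows and of columns. Passing to a submatrix of $B$ cannot increase $R(B)$, and zero lines do not affect it.

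\begin{lemma}\label{lem:cut}
The Schmidt rank of $H_Q$ at $X$ equals $R(Q[X,X^c])$.
\end{lemma}
\begin{proof}
Grouping the factors of $H_Q$ gives
\[
H_Q=H_{Q[X,X]}\cdot H_{Q[X^c,X^c]}\cdot\sum_{S\subseteq X,\ T\subseteq X^c}\per(Q[S,T])\,x_Sx_T .
\]
The first two factors have constant term $1$, so they are units. Multiplication by either is an invertible linear map on one side of the cut, and it preserves the Schmidt rank.
\end{proof}

\subsection{Evaluation on a given tree}

The next lemma uses the familiar method of applying an operator and recompressing \cite{Vidal,SDV,TW}. Wu, Wang and Tu \cite{WWT} also build permanents from one linear form at a time. From now on, an \emph{operation} is an arithmetic operation, a zero test or a bit operation.

\begin{lemma}\label{lem:evaluate}
Given $Q$ and $\cT$, a network for $H_Q$ on $\cT$ with bond dimension $D=D(Q,\cT)$ can be computed with $O(n^2D^4)$ operations, and so can $\haf(Q)$.
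\end{lemma}
\begin{proof}
Let $V=\{1,\ldots,n\}$, and define $H_1=1$ and
\[
H_v=H_{v-1}\Big(1+x_v\sum_{u<v}Q_{uv}x_u\Big).
\]
Then $H_v$ belongs to the matrix obtained from $Q$ by setting all lines after the $v$th to zero. So $H_n=H_Q$, and by Lemma~\ref{lem:cut} every $H_v$ has Schmidt rank at most $D$ at every cluster. The factor in parentheses has an explicit network of bond dimension at most $3$. Two networks are multiplied by taking Kronecker products at the inner nodes and products in $\C[x]/(x^2)$ at the leaves. From a network for $H_{v-1}$ of bond dimension at most $D$, we thus get one for $H_v$ of bond dimension at most $3D$. We compress it in two sweeps.

Going up the tree, make each list linearly independent. Once this holds for the two children of a node, the linear relations in its own list are those among the coefficient arrays. Select a basis and rewrite the coefficients of the parent accordingly.

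Going down the tree, replace each list by a basis of the Schmidt space. At the root there is nothing to do. Suppose that the list at $X$ is such a basis, with coefficients $c_{\alpha\beta\gamma}$ relative to the independent lists of its children. The Schmidt space at the first child is then spanned by the vectors with coordinates $(c_{\alpha\beta\gamma})_\beta$, and similarly for the second child.

Each step is linear algebra on matrices of size $O(D)\times O(D^2)$ and costs $O(D^4)$. There are $O(n)$ steps for each $v$. A final contraction from the leaves to the root gives the coefficient of $x_V$.
\end{proof}

\subsection{The multiscale rank}

The quantity $\rho_p(B)$ is nondecreasing in $p$ and additive on direct sums, and it cannot increase when we pass to a submatrix. Deleting a line lowers the rank by at most one. Hence $\rho_1(B)=\rk B$ and $\rho_p(B)\ge p\rk B$ for $0<p\le1$, so
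\begin{equation}\label{eq:hrank}
h(B)\ge\rk B .
\end{equation}
Suppose that deleting $z$ lines leaves a matrix of rank at most $r$ with at most $rm$ nonzero rows, where $m\ge1$. Then $\rho_p(B)\le pz+\min(r,prm)$, so
\begin{equation}\label{eq:hupper}
h(B)\le z+r(1+\ln m).
\end{equation}
This gives the bounds for treewidth, rank and rank-width stated in the introduction.

We also need a variant in which some lines are protected from deletion. For $K,Y\subseteq V$ put
\[
\rho_p^K(Y)=\min_{Z\subseteq V\setminus K}\big(\rk Q[Y\setminus Z,\,Y^c\setminus Z]+p|Z|\big),\qquad \rho_p(Y)=\rho_p^{\emptyset}(Y).
\]
A set function $g$ is \emph{symmetric} if $g(Y)=g(Y^c)$. It is \emph{submodular} if $g(Y\cap Y')+g(Y\cup Y')\le g(Y)+g(Y')$. A submodular function can be minimized with polynomially many evaluations and operations \cite{Schrijver}. This remains true if the intersection of $Y$ with a given set is prescribed.

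\begin{lemma}\label{lem:submodular}
The set functions $\rho_p^K$ and $h$ are symmetric and submodular. For rational $p$ with $O(\log n)$ bits, the value $\rho_p^K(Y)$ and an optimal set $Z$ can be computed with $n^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Symmetry follows from that of $Q$. For $I\subseteq J\subseteq V$ let $\varphi(I,J)=\rk Q[I,J^c]+p(|J|-|I|)$. Then $\rho_p^K(Y)$ is the minimum of $\varphi(I,J)$ over $I\subseteq Y\subseteq J$ with $I\cap K=J\cap K$. The standard inequality (see \cite{OS})
\[
\rk Q[I\cap I',L\cup L']+\rk Q[I\cup I',L\cap L']\le\rk Q[I,L]+\rk Q[I',L']
\]
gives
\[
\varphi(I\cap I',J\cap J')+\varphi(I\cup I',J\cup J')\le\varphi(I,J)+\varphi(I',J').
\]
If $(I,J)$ and $(I',J')$ are optimal for $Y$ and $Y'$, the two pairs on the left are feasible for $Y\cap Y'$ and $Y\cup Y'$. So $\rho_p^K$ is submodular, and by integration so is $h$. Finally, to evaluate $\rho_p^K(Y)$, minimize the submodular function $S\mapsto\varphi(S\cap Y,S\cup Y)$ subject to $S\cap K=Y\cap K$.
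\end{proof}

\section{Bond dimensions in terms of the multiscale rank}

We now determine $R(B)$ up to a factor $e^{O(\rk B)}$. The upper bound counts monomials. The lower bound finds a large triangular submatrix by intersecting two sets of monomials, one determined by the rows of $B$ and one by its columns.

\subsection{Products of linear forms}

Let $B$ have rank $r\ge1$. Write $B_{ij}=\langle u_i,v_j\rangle$, where the vectors $u_i$ span an $r$-dimensional space $E$ and the vectors $v_j$ span its dual $E^*$. Fix a basis $e_1,\ldots,e_r$ of $E$, with dual basis $e_1^*,\ldots,e_r^*$. Pair the polynomial rings $\C[e_1,\ldots,e_r]$ and $\C[e_1^*,\ldots,e_r^*]$ by
\[
\langle e^\nu,(e^*)^{\nu'}\rangle=\nu_1!\cdots\nu_r!\;\delta_{\nu,\nu'}\qquad(\nu,\nu'\in\N^r),
\]
where $\N=\{0,1,\ldots\}$. Put $u_S=\prod_{i\in S}u_i$ and $v_T=\prod_{j\in T}v_j$. Then $\langle u_S,v_T\rangle=\per B[S,T]$, because both sides are multilinear in the factors and agree on basis vectors. Thus $R(B)$ is the rank of the pairing between
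\[
\cP=\spn\{u_S\}\quad\text{and}\quad\cP'=\spn\{v_T\}.
\]

Let $\ind(B)$ be the number of linearly independent sets of rows of $B$, including the empty set. We use the known formula \cite{PSS,Berget}
\begin{equation}\label{eq:pss}
\dim\cP=\ind(B).
\end{equation}
In particular $R(B)\le\ind(B)$, which also holds for $r=0$.

Order $\N^r$ lexicographically. Let $\Delta$ be the set of \emph{largest} exponents of nonzero elements of $\cP$. Let $\Delta'$ be the set of \emph{smallest} exponents of nonzero elements of $\cP'$. By Gaussian elimination, $|\Delta|=\dim\cP$ and $|\Delta'|=\dim\cP'$. A subset of $\N^r$ is a \emph{down-set} if it is closed under decreasing coordinates.

\begin{lemma}\label{lem:downsets}
The sets $\Delta$ and $\Delta'$ are down-sets, and $R(B)\ge|\Delta\cap\Delta'|$.
\end{lemma}
\begin{proof}
By the product rule, $\cP$ and $\cP'$ are closed under partial derivatives. Suppose a polynomial has largest exponent $\nu$ with $\nu_a>0$. The largest exponent of its derivative in the $a$th variable is obtained from $\nu$ by lowering $\nu_a$ by one. The same holds for smallest exponents, so both sets are down-sets.

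For each $\nu\in\Delta\cap\Delta'$ choose $F_\nu\in\cP$ with largest exponent $\nu$ and $G_\nu\in\cP'$ with smallest exponent $\nu$. If $\nu<\nu'$, then $F_\nu$ and $G_{\nu'}$ have no exponent in common. If $\nu=\nu'$, they have exactly one. So the matrix $(\langle F_\nu,G_{\nu'}\rangle)$ is triangular with nonzero diagonal.
\end{proof}

We estimate the intersection with the help of independent geometric distributions. For a vector $m$ of positive means, let
\[
\Pr\nolimits_m(\nu)=\prod_{a=1}^r\frac1{1+m_a}\Big(\frac{m_a}{1+m_a}\Big)^{\nu_a}\qquad(\nu\in\N^r).
\]

\begin{lemma}\label{lem:exp}
Every complex matrix $B$ satisfies $R(B)\ge(3/2)^{\rk B}$.
\end{lemma}
\begin{proof}
The case of rank zero is trivial. Otherwise, pass to a nonsingular $r\times r$ submatrix and take $e_a=u_a$. Then $\Delta=\{0,1\}^r$. The space $\cP'$ is graded and has dimension $\binom rd$ in degree $d$, so $\Delta'$ has $\binom rd$ elements of degree $d$. With all means equal to $1$,
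\[
\Pr(\Delta')=\sum_d\binom rd2^{-r-d}=(3/4)^r .
\]
The vector $\bar\nu$ with coordinates $\min(\nu_a,1)$ is uniformly distributed on $\{0,1\}^r$. It lies in $\Delta\cap\Delta'$ whenever $\nu\in\Delta'$. Hence $|\Delta\cap\Delta'|\ge2^r(3/4)^r$.
\end{proof}

\subsection{Densities and the Schmidt rank}

We sort the rows into layers by density, as in the principal partition of a matroid \cite{Fujishige}. Start with $E_0=0$. As long as $E_{t-1}\ne E$, choose a subspace $E_t\supsetneq E_{t-1}$ that maximizes
\[
\mu_t=\frac{|\{i:u_i\in E_t\setminus E_{t-1}\}|}{d_t},\qquad d_t=\dim(E_t/E_{t-1}).
\]
The rows counted in the numerator form \emph{layer} $t$, and $\mu_t$ is its \emph{density}. Zero rows belong to no layer and can be ignored. We have $\mu_t\ge1$ because the rows span $E$. We have $\mu_{t+1}\le\mu_t$, since otherwise $E_{t+1}$ would have been a better choice than $E_t$. Maximality also gives the following property.
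\begin{itemize}
\item[$(*)$] If $E_{t-1}\subseteq F\subseteq E_t$ and $F$ has codimension $c$ in $E_t$, then at least $c\mu_t$ rows of layer $t$ lie outside $F$.
\end{itemize}

The columns give a flag in $E^*$ in the same way, and its annihilators form a second flag in $E$. Any two flags have a common adapted basis. We can therefore choose $e_1,\ldots,e_r$ so that each subspace in the row flag is spanned by some of the $e_a$, and each subspace in the column flag by some of the $e_a^*$. Put $\alpha_a=\mu_t$ if $e_a\in E_t\setminus E_{t-1}$. Define $\beta_a$ likewise from $e_a^*$ and the column layers, and let
\[
m_a=\min(\alpha_a,\beta_a)\ge1 .
\]

\begin{lemma}\label{lem:product}
We have
\[
e^{-2r}\prod_{a=1}^r(1+m_a)\le R(B)\le e^{2r}\prod_{a=1}^r(1+m_a).
\]
\end{lemma}
\begin{proof}
A row in layer $t$ involves only variables $e_a$ with $\alpha_a\ge\mu_t$, and this layer has $\mu_td_t$ rows. So every exponent $\nu$ that occurs in an element of $\cP$ satisfies
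\begin{equation}\label{eq:simplex}
\sum_a\frac{\nu_a}{\alpha_a}\le\sum_t\frac{\mu_td_t}{\mu_t}=r .
\end{equation}
Exponents that occur in $\cP'$ satisfy the same inequality with $\beta$ in place of $\alpha$.

\emph{Upper bound.} Only exponents satisfying both inequalities contribute to the pairing, so $R(B)$ is at most their number. They satisfy $\sum_a\nu_a/m_a\le2r$. Using $e^{1/m}\ge1+1/m$, we get
\[
R(B)\le\sum_{\nu\in\N^r}\exp\Big(2r-\sum_a\frac{\nu_a}{m_a}\Big)=e^{2r}\prod_a\frac1{1-e^{-1/m_a}}\le e^{2r}\prod_a(1+m_a).
\]

\emph{Lower bound.} By $(*)$, layer $t$ contains at least $\mu_t^{\,l}d_t(d_t-1)\cdots(d_t-l+1)$ sequences of $l$ rows that are independent modulo $E_{t-1}$. It therefore contains at least $\sum_l\binom{d_t}{l}\mu_t^{\,l}=(1+\mu_t)^{d_t}$ sets that are independent modulo $E_{t-1}$. The union of one such set from each layer is independent. By \eqref{eq:pss},
\[
|\Delta|\ge\prod_a(1+\alpha_a).
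\]
By \eqref{eq:simplex}, each $\nu\in\Delta$ has $\Pr_\alpha(\nu)\ge e^{-r}\prod_a(1+\alpha_a)^{-1}$. Hence $\Pr_\alpha(\Delta)\ge e^{-r}$. Lowering the means can only increase the probability of a down-set, so $\Pr_m(\Delta)\ge e^{-r}$. In the same way, $\Pr_m(\Delta')\ge e^{-r}$.

Harris's inequality \cite{Harris} says that two down-sets are positively correlated under any product measure. It gives
\[
\Pr\nolimits_m(\Delta\cap\Delta')\ge\Pr\nolimits_m(\Delta)\Pr\nolimits_m(\Delta')\ge e^{-2r}.
\]
Every point has probability at most $\prod_a(1+m_a)^{-1}$, so the claim follows from Lemma~\ref{lem:downsets}.
\end{proof}

The same numbers $m_a$ control the multiscale rank.

\begin{lemma}\label{lem:hm}
We have $\sum_a\ln m_a\le h(B)\le\sum_a\ln m_a+2r$.
\end{lemma}
\begin{proof}
Fix $p\in(0,1]$ and call a layer \emph{dense} if its density is at least $1/p$. The rows in dense layers span $F=\spn\{e_a:\alpha_a\ge1/p\}$. The columns in dense layers span $F'=\spn\{e_a^*:\beta_a\ge1/p\}$. The pairing between $F$ and $F'$ has rank
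\[
s(p)=|\{a:m_a\ge1/p\}|,\qquad\text{and}\qquad\int_0^1s(p)\,\frac{dp}p=\sum_a\ln m_a .
\]

Suppose we delete $z$ rows and $z'$ columns. Applying $(*)$ to each dense layer shows that the surviving rows of these layers span a subspace of codimension at most $pz$ in $F$. Likewise, the surviving dense columns span a subspace of codimension at most $pz'$ in $F'$. The remaining matrix has rank at least $s(p)-pz-pz'$. Thus $\rho_p(B)\ge s(p)$, which gives the lower bound.

Deleting all layers that are not dense gives
\[
\rho_p(B)\le s(p)+p\sum_{a:\,\alpha_a<1/p}\alpha_a+p\sum_{a:\,\beta_a<1/p}\beta_a .
\]
Each of the last two terms has integral $r$ with respect to $dp/p$.
\end{proof}

\begin{theorem}\label{thm:formula}
Every complex matrix $B$ satisfies
\[
|\ln R(B)-h(B)|\le4\rk B\qquad\text{and}\qquad\tfrac1{11}h(B)\le\ln R(B)\le4h(B).
\]
Consequently $e^{w(Q)/11}\le D(Q)\le e^{4w(Q)}$ for every symmetric complex matrix $Q$.
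\end{theorem}
\begin{proof}
For rank zero, $R(B)=1$ and $h(B)=0$. Otherwise, Lemmas~\ref{lem:product} and~\ref{lem:hm}, together with $m_a\le1+m_a\le2m_a$, give
\[
h(B)-4r\le\ln R(B)\le h(B)+3r .
\]
By \eqref{eq:hrank}, the right side is at most $4h(B)$. By Lemma~\ref{lem:exp}, $4r\le4\ln R(B)/\ln(3/2)\le10\ln R(B)$, so $h(B)\le11\ln R(B)$. The statement about $D(Q)$ now follows from Lemma~\ref{lem:cut}.
\end{proof}

\subsection{The output state of the circuit}

Next we show that, for invertible $A$, a small network for the single state $\psi_A$ forces a small network for all subpermanents. We need a lower bound that survives multiplication by an arbitrary nonzero polynomial. When the $b_i$ below are distinct variables, such a bound appears in \cite{FSTW}.

\begin{lemma}\label{lem:multiple}
Let $b_1(x),\ldots,b_m(x)$ be affine functions, and let $B$ be the matrix whose rows are their linear parts. Let $y_1,\ldots,y_m$ be distinct variables among the variables $y$. If a nonzero polynomial $\psi(x,y)$ is divisible by $\prod_{i=1}^m(y_i+b_i(x))$, then its Schmidt rank between $x$ and $y$ is at least $\ind(B)$.
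\end{lemma}
\begin{proof}
The Schmidt rank is the dimension of the space $\cL(\psi)$ spanned by the polynomials $\psi(x,c)$, where $c$ ranges over all values of $y$. We use induction on $m$. The case $m=0$ is clear. If $b_m$ is constant, we drop the last factor, which does not change $\ind(B)$.

Otherwise, choose $\gamma\in\C$ so that neither $y_m-\gamma$ nor $b_m(x)+\gamma$ divides $\psi$. Let $\Pi$ be the hyperplane $b_m(x)+\gamma=0$, and consider the map that restricts elements of $\cL(\psi)$ to $\Pi$.

Its kernel contains $\cL(\psi|_{y_m=\gamma})$. The polynomial $\psi|_{y_m=\gamma}$ is a nonzero multiple of the first $m-1$ factors. By induction, the dimension of the kernel is at least the number of independent sets that avoid row $m$.

Its image is $\cL(\psi|_\Pi)$, and $\psi|_\Pi$ is a nonzero multiple of $\prod_{i<m}(y_i+b_i|_\Pi)$. The linear parts of the $b_i|_\Pi$ are the first $m-1$ rows taken modulo row $m$. By induction, the dimension of the image is at least the number of independent sets that contain row $m$. Adding the two bounds proves the lemma.
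\end{proof}

Let $A^{(M)}$ be the matrix obtained from $A$ by repeating each column $M$ times. The case $M>1$ of the following theorem will be used for sampling.

\begin{theorem}\label{thm:state}
If $A\in M_{N\times N}(\C)$ is invertible, then $w(A^{(M)})\le66\ln\chi(A)+1+\ln M$ for all $M\ge1$. In particular, $D(A)\le(2\chi(A))^{O(1)}$.
\end{theorem}
\begin{proof}
Take a tree on the columns of $A$ that attains $\chi=\chi(A)$, and put $\lambda=22\ln\chi$. Let $V$ be the set of lines of $A^{(M)}$. We identify a set $Y$ of columns of $A$ with the set of all their copies. A bar denotes the complement within the rows or within the columns. For a set $X$ of rows, the matrix crossing the cut $X\cup Y$ is a direct sum, so
\begin{equation}\label{eq:twoblocks}
h(X\cup Y)=h(A^{(M)}[X,\overline Y])+h(A^{(M)}[\overline X,Y]).
\end{equation}

\emph{One cluster.} Let $Y$ be a cluster. By Laplace expansion of $\det A\neq0$, there is a set $X$ for which both $A[X,Y]$ and $A[\overline X,\overline Y]$ are nonsingular. After an invertible linear change of the variables in $Y$, the factors of $\psi_A$ indexed by $X$ take the form $y_i+b_i$, where the $b_i$ are the rows of $A[X,\overline Y]$. Lemma~\ref{lem:multiple} gives
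\[
R(A^{(M)}[X,\overline Y])\le\ind(A^{(M)}[X,\overline Y])=\ind(A[X,\overline Y])\le\chi .
\]
The same holds for the other block. By Theorem~\ref{thm:formula}, $h(X\cup Y)\le\lambda$.

\emph{Consistency.} For each cluster $Y$, minimize $h$ over the subsets of $V$ whose set of columns is $Y$. Let $S_Y$ be a minimizer that is minimal under inclusion. Then $h(S_Y)\le\lambda$. At the root $S_Y=V$, since $A$ has no zero row. If $Y'\subseteq Y$, submodularity gives
\[
h(S_{Y'}\cap S_Y)\le h(S_{Y'})+h(S_Y)-h(S_{Y'}\cup S_Y)\le h(S_{Y'}),
\]
so $S_{Y'}\subseteq S_Y$ by minimality. If $Y'$ and $Y''$ are disjoint, symmetry and submodularity give
\[
h(S_{Y'}\setminus S_{Y''})+h(S_{Y''}\setminus S_{Y'})\le h(S_{Y'})+h(S_{Y''}).
\]
Both differences are then minimizers, so $S_{Y'}$ and $S_{Y''}$ are disjoint.

\emph{The tree on $V$.} We assemble the sets $S_Y$ from the leaves upward. If $Y$ is a leaf, join its $M$ copies in any order to form a set $S^0$. By \eqref{eq:hupper}, the clusters created have $h\le1+\ln M$. If $Y$ has children $Y'$ and $Y''$, join $S_{Y'}$ and $S_{Y''}$ to form $S^0$, so that $h(S^0)\le2\lambda$. In both cases, now add the rows of $S_Y\setminus S^0$ one at a time. Every intermediate set $S$ has the same columns as $S^0$ and $S_Y$. By \eqref{eq:twoblocks} and monotonicity, $h(S)\le h(S_Y)+h(S^0)$. Single lines have $h\le1$. So all clusters have $h\le3\lambda+1+\ln M$. The last statement follows from Theorem~\ref{thm:formula}.
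\end{proof}

\section{The algorithm and its running time}

It remains to find a tree of width $O(w(Q)+1)$ with $2^{O(w(Q))}n^{O(1)}$ operations. We first replace the integral in \eqref{eq:h} by a sum over doubly exponentially spaced scales. Let
\[
p_i=2^{1-2^i},\qquad\text{so that}\qquad p_0=1,\quad p_1=\tfrac12,\quad p_2=\tfrac18,\ \ldots
\]
Let $\ell$ be the least index with $p_\ell\le1/n$, and put
\[
f(Y)=\sum_{i=0}^{\ell}2^i\rho_{p_i}(Y).
\]
By Lemma~\ref{lem:submodular}, $f$ is symmetric, submodular and computable with $n^{O(1)}$ operations. Since $\sum_i2^ip_i<3$, we have
\begin{equation}\label{eq:single}
f(\{v\})<3\qquad\text{and}\qquad f(X\setminus\{v\})\le f(X)+3 .
\end{equation}

\begin{lemma}\label{lem:discrete}
For all $Y\subseteq V$ we have $h(Y)\le f(Y)\le4h(Y)$.
\end{lemma}
\begin{proof}
The interval $[p_{i+1},p_i]$ has measure $2^i\ln2$ with respect to $dp/p$. For $p\le1/n$, some optimal deletion leaves rank zero, so $\rho_p(Y)$ is proportional to $p$. The integral over $(0,p_\ell]$ therefore equals $\rho_{p_\ell}(Y)$. Since $\rho_p$ is nondecreasing in $p$,
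\[
\frac{\ln2}2\sum_{i=1}^{\ell}2^i\rho_{p_i}(Y)\le h(Y)\le\ln2\sum_{i=0}^{\ell-1}2^i\rho_{p_i}(Y)+\rho_{p_\ell}(Y)\le f(Y).
\]
Also $\rho_{p_0}(Y)\le h(Y)$ by \eqref{eq:hrank}, and $1+2/\ln2<4$.
\end{proof}

The method of \cite{OS} splits a set $X$ by guessing how an unknown good cut divides a basis of the columns of $Q[X,X^c]$. Here a single basis is not enough, because the unknown cut may delete all of it at almost no cost. We will use $1/p_i$ disjoint bases at scale $i$. Deleting much of all of them is expensive, and the spacing of the scales keeps the number of guesses small.

\begin{lemma}\label{lem:split}
Let $k\ge1$, and suppose that some tree on $V$ has $f\le k$ on all its clusters. Given $X\subseteq V$ with $f(X)>405k$, one can find a partition $X=X_1\cup X_2$ with $f(X_1),f(X_2)<f(X)$. The search takes $16^{f(X)}n^{O(1)}$ operations, whether or not such a tree exists.
\end{lemma}
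\begin{proof}
\emph{Step 1: ranks account for a fifth of $f(X)$.}
Compute an optimal set $Z_i$ for each $\rho_{p_i}(X)$, taking $Z_0=\emptyset$. Put
\[
B_i=Q[X\setminus Z_i,\,X^c\setminus Z_i],\qquad r_i=\rk B_i,\qquad c_i=p_i|Z_i| .
\]
Then $f(X)=W+C$, where $W=\sum_i2^ir_i$ and $C=\sum_i2^ic_i$. For $i\ge1$, comparing $Z_i$ with $Z_{i-1}$ gives
\[
r_i+c_i\le r_{i-1}+p_i|Z_{i-1}|\le r_{i-1}+c_{i-1}/4 .
\]
Here we used $Z_0=\emptyset$ for $i=1$, and $p_i\le p_{i-1}/4$ for $i\ge2$. Multiplying by $2^i$ and summing gives $W+C-r_0\le2W+C/2$. As $r_0\le W$, we get $C\le4W$. Therefore
\begin{equation}\label{eq:W}
W\ge f(X)/5>81k .
\end{equation}

\emph{Step 2: disjoint bases.}
By optimality of $Z_i$, deleting any $z$ columns of $B_i$ lowers its rank by at most $p_iz$. Edmonds' theorem \cite{Edmonds} states that a matroid has $q$ disjoint bases if deleting any $z$ elements lowers its rank by at most $z/q$. The bases can be found in polynomial time by matroid partitioning. So we can compute $1/p_i$ disjoint sets of columns of $B_i$, each of which is a basis of the column space. If $r_i=0$, we keep just the empty basis.

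A \emph{choice} $K=(K_0,\ldots,K_\ell)$ selects one of these bases for each $i$. The number of choices is at most $\prod_{i:\,r_i>0}2^{2^i}\le2^W$. Define
\[
\omega_K(Y)=\sum_i2^i|K_i\cap Y|,\qquad\text{so that}\qquad\omega_K(V)=W .
\]
For a uniformly random choice, $\Pr(v\in K_i)\le p_i$ for all $v$ and $i$.

\emph{Step 3: two good choices exist.}
The set function $\mathbb E\,\omega_K$ is additive. It has total $W$ and is less than $3$ on each single index. In the tree from the hypothesis, start at the root and move to the heavier child until the weight is at most $2W/3$. This gives a cluster $Y^*$ with
\[
f(Y^*)\le k,\qquad W/3\le\mathbb E\,\omega_K(Y^*)\le2W/3 .
\]
Let $Z_i^*$ be optimal for $\rho_{p_i}(Y^*)$, and put $\kappa(K)=\sum_i2^i|K_i\cap Z_i^*|$. Then
\[
\mathbb E\,\kappa(K)\le\sum_i2^ip_i|Z_i^*|\le k .
\]
A random variable with values in $[0,W]$ and mean at least $W/3$ is at least $W/9$ with probability at least $1/4$. Conditioned on an event of probability at least $1/4$, the mean of $\kappa$ is at most $4k$. Hence there are choices $K$ and $K'$ with
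\begin{equation}\label{eq:good}
\omega_K(V\setminus Y^*)\ge W/9,\qquad\omega_{K'}(Y^*)\ge W/9,\qquad\kappa(K),\kappa(K')\le4k .
\end{equation}
Protect their bases from deletion by setting
\[
g(Y)=\sum_i2^i\rho_{p_i}^{K_i\cup K_i'}(Y).
\]
This function is symmetric and submodular. Restoring a deleted line raises the rank by at most one, so
\[
g(Y^*)\le f(Y^*)+\kappa(K)+\kappa(K')\le9k .
\]
Let $\Gamma=\bigcup_i(K_i\cup K_i')$, so that $|\Gamma|\le2W$. Let $Y$ be any minimizer of $g$ subject to $Y\cap\Gamma=Y^*\cap\Gamma$. Then $g(Y)\le9k$, and the first two inequalities of \eqref{eq:good} hold for $Y$ as well.

\emph{Step 4: the set $Y$ splits $X$.}
We claim that
\begin{equation}\label{eq:claim}
f(X\cap Y)\le C+\omega_K(Y)+g(Y).
\end{equation}
Fix $i$ and let $Z'$ be optimal for $\rho_{p_i}^{K_i\cup K_i'}(Y)$. Delete $Z_i\cup Z'$ from $Q[X\cap Y,(X\cap Y)^c]$. The remaining rows lie in both $X\setminus Z_i$ and $Y\setminus Z'$. A remaining column in $X$ belongs to $Y^c\setminus Z'$. A remaining column in $X^c$ is a column of $B_i$, so on the remaining rows it is a linear combination of the columns in $K_i$. Since $Z'$ avoids $K_i$, the columns in $K_i\setminus Y$ belong to $Y^c\setminus Z'$ too. It follows that
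\[
\rho_{p_i}(X\cap Y)\le\rk Q[Y\setminus Z',\,Y^c\setminus Z']+|K_i\cap Y|+p_i|Z'|+c_i .
\]
Multiplying by $2^i$ and summing proves \eqref{eq:claim}. By \eqref{eq:W} and \eqref{eq:good},
\[
f(X\cap Y)\le C+\tfrac89W+9k<C+W=f(X).
\]
The same argument with $Y^c$ and $K'$ gives $f(X\setminus Y)<f(X)$.

\emph{Step 5: the search.}
We do not know $Y^*$, so we try all pairs $K,K'$ and all subsets of $\Gamma$. There are at most $2^W\cdot2^W\cdot2^{2W}\le16^{f(X)}$ cases. In each case we minimize $g$ subject to the prescribed intersection with $\Gamma$, and test whether $X\cap Y$ and $X\setminus Y$ have the required property.
\end{proof}

Both parts in Lemma~\ref{lem:split} are nonempty, because neither of them can equal $X$. Table~\ref{alg} shows the complete procedure. It builds the tree from the root downward. A cluster with small $f$ gives up a single index, and a cluster with large $f$ is split by the lemma.

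\begin{table}[htbp]
\begin{algorithmic}[1]
\Procedure{Hafnian}{$Q$}
 \For{$k=1,2,\ldots$}
  \State start a tree $\cT$ with the single cluster $V$;
  \While{$\cT$ has an undivided cluster $X$ with $|X|\ge2$}
   \If{$f(X)\le405k$}
    \State divide $X$ into $\{v\}$ and $X\setminus\{v\}$ for any $v\in X$;
   \Else
    \State divide $X$ by Lemma~\ref{lem:split}; if the search fails, go to the next $k$;
   \EndIf
  \EndWhile
  \State build the network for $H_Q$ on $\cT$ by Lemma~\ref{lem:evaluate};
  \State \Return the coefficient of $x_V$;
 \EndFor
\EndProcedure
\end{algorithmic}
\caption{The procedure returns $\haf(Q)$, which is $\per(A)$ when $Q$ is associated to $A$.}
\label{alg}
\end{table}

\begin{theorem}\label{thm:main}
For every symmetric complex $n\times n$ matrix $Q$, the procedure in Table~\ref{alg} computes $\haf(Q)$ and a tree tensor network for $H_Q$ with
\[
2^{O(w(Q))}n^{O(1)}=(nD(Q))^{O(1)}
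\]
operations. In particular, it computes the permanent of every $A\in M_{N\times N}(\C)$ with $(ND(A))^{O(1)}$ operations, and with $(N\chi(A))^{O(1)}$ operations if $A$ is invertible. For rational entries, the hafnian and the permanent can be computed with bit complexity polynomial in the input length and in $D$.
\end{theorem}
\begin{proof}
We have $f(V)=0$. By \eqref{eq:single} and the test in Lemma~\ref{lem:split}, every cluster created in round $k$ has $f\le405k+3$. A round divides at most $n-1$ clusters, so its search costs $2^{O(k)}n^{O(1)}$ operations.

By Lemma~\ref{lem:discrete}, some tree has $f\le4w(Q)$ on all clusters. By Lemma~\ref{lem:split}, some round with $k\le4w(Q)+1$ therefore completes a tree $\cT$. Its clusters satisfy $h\le f\le408k$. Lemma~\ref{lem:cut} and Theorem~\ref{thm:formula} give $D(Q,\cT)\le e^{1632k}$, so Lemma~\ref{lem:evaluate} also takes $2^{O(k)}n^{O(1)}$ operations. The bounds in terms of $D$ and $\chi$ follow from Theorems~\ref{thm:formula} and~\ref{thm:state}.

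For rational input, clear denominators; this changes none of the ranks above. The tree search accesses $Q$ only through ranks of submatrices, which have polynomial bit complexity. Lemmas~\ref{lem:cut} and~\ref{lem:evaluate} hold over every field, and Schmidt ranks do not increase modulo a prime. The hafnian has polynomially many bits. We can thus evaluate it on $\cT$ modulo polynomially many small primes and recover it by Chinese remaindering.
\end{proof}

This completes the proof of the main result. We give two applications. The first extends the block factorizable matrices of \cite{TW}, which form the case $m=2$.

\begin{cor}\label{cor:blocks}
Suppose that, after permuting its rows and columns, $A$ is a product of $L\ge1$ block diagonal matrices. Suppose that each block has size at most $m$, where $m\ge2$, and differs from a diagonal matrix by a matrix of rank at most one. Then $\per(A)$ can be computed from $A$ alone with $m^{O(L)}N^{O(1)}$ operations.
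\end{cor}
\begin{proof}
The width is invariant under permutations, so assume that $A$ is the product. Let $I=\{1,\ldots,j\}$. For each factor, the two blocks indexed by $I\times\overline I$ and $\overline I\times I$ have rank at most one. These ranks are subadditive under products, since
\[
(FG)[I,\overline I]=F[I,I]\,G[I,\overline I]+F[I,\overline I]\,G[\overline I,\overline I].
\]
So the two blocks of $A$ have rank at most $L$. They have at most $Lm$ nonzero rows, because $A$ has bandwidth less than $Lm$. Pair row $j$ with column $j$ and join the pairs in order. By \eqref{eq:hupper}, this tree shows that $w(A)\le2L(1+\ln m)$.
\end{proof}

The bound is polynomial whenever $L\log m=O(\log N)$. For example, $L$ and $\log m$ may both be of order $\sqrt{\log N}$. In that case the bounds $2^{O(Lm)}N^{O(1)}$ from treewidth and $N^{O(L)}$ from rank-width are both superpolynomial.

For unitary $A$, boson sampling with one photon in each input mode produces the pattern $\nu\in\N^N$, with $\sum_j\nu_j=N$, with probability
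\[
P(\nu)=\frac{|\per A_\nu|^2}{\nu_1!\cdots\nu_N!}.
\]
Here $A_\nu$ contains $\nu_j$ copies of column $j$ \cite{AA}.

\begin{cor}\label{cor:sampling}
Given only a unitary matrix $A$, one can sample exactly from $P$ with an expected number $(N\chi(A))^{O(1)}$ of operations. Complex conjugation and tossing a coin of computed bias are counted as operations here.
\end{cor}
\begin{proof}
Take $M=N^2$. By Theorems~\ref{thm:state} and~\ref{thm:main}, we can build a network for the subpermanents of $A^{(M)}$ within the stated bound. Fix all row indices to $1$. Contracting the network with its conjugate gives all marginals of the squared amplitudes. Sampling the column indices one at a time, we draw an $N$-element set of columns with probability proportional to the squared modulus of its permanent.

Exactly $\prod_j\binom M{\nu_j}$ such sets have pattern $\nu$. So $\nu$ is drawn with probability proportional to $P(\nu)c(\nu)$, where
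\[
c(\nu)=\prod_j\prod_{l=0}^{\nu_j-1}\Big(1-\frac lM\Big),\qquad 1\ge c(\nu)\ge1-\frac1M\binom N2\ge\frac12 .
\]
Accept $\nu$ with probability $1/(2c(\nu))$, and otherwise repeat. The accepted pattern has distribution $P$, and the expected number of trials is at most two.
\end{proof}

\section{Conclusions}

The subpermanents of a complex matrix have an exact tree tensor network of polynomial bond dimension precisely when its width $w(A)$ is $O(\log N)$. A single deterministic algorithm computes the permanent of all such matrices with polynomially many operations, without being told their structure. It also covers every invertible matrix whose output state is a matrix product state of polynomial bond dimension in some ordering of the modes.

The results have three limits. First, the lower bounds concern tensor networks and not arbitrary algorithms. If all minors of $A$ are nonzero, every tree has a cut of rank at least $2N/3$, so $D(A)\ge(3/2)^{2N/3}$. Cauchy matrices have this property, and yet Borchardt's identity gives their permanents efficiently. Second, the exponent obtained from the tree search is far too large for practical use, although evaluation on a given tree costs only $O(N^2D^4)$. Third, all networks considered here are exact. A natural next question is whether the singular values of the blocks of a unitary matrix govern the approximate bond dimension as the ranks govern the exact one.

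\begin{thebibliography}{99}

\bibitem{AA} S.~Aaronson and A.~Arkhipov, \emph{The computational complexity of linear optics}, Theory of Computing 9, pp.~143--252, 2013.

\bibitem{Anwar} M.~F.~Anwar, \emph{Closed formulas for the permanents of structured matrices}, 2026; arXiv:2611.17812.

\bibitem{AKK} P.~Austrin, P.~Kaski and K.~Kubjas, \emph{Tensor network complexity of multilinear maps}, Proc. ITCS, 2019; arXiv:1712.09630.

\bibitem{Barvinok} A.~Barvinok, \emph{Two algorithmic results for the traveling salesman problem}, Math. Oper. Res. 21, pp.~65--84, 1996.

\bibitem{Berget} A.~Berget, \emph{Products of linear forms and Tutte polynomials}, European J. Combin. 31, pp.~1924--1935, 2010.

\bibitem{BDGT} V.~Bhargava, P.~Dutta, S.~Ghosh and A.~Tengse, \emph{The complexity of order-finding for ROABPs}, preprint, 2024.

\bibitem{Borchardt} C.~W.~Borchardt, \emph{Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function}, J. Reine Angew. Math. 53, pp.~193--198, 1857.

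\bibitem{CP} D.~Cifuentes and P.~A.~Parrilo, \emph{An efficient tree decomposition method for permanents and mixed discriminants}, Linear Algebra Appl. 493, pp.~45--81, 2016; arXiv:1507.03046.

\bibitem{Edmonds} J.~Edmonds, \emph{Lehman's switching game and a theorem of Tutte and Nash-Williams}, J. Res. Nat. Bur. Standards 69B, pp.~73--77, 1965.

\bibitem{FSTW} M.~A.~Forbes, A.~Shpilka, I.~Tzameret and A.~Wigderson, \emph{Proof complexity lower bounds from algebraic circuit complexity}, Theory of Computing 17, 2021.

\bibitem{Fujishige} S.~Fujishige, \emph{Theory of principal partitions revisited}, in: Research Trends in Combinatorial Optimization, Springer, pp.~127--162, 2009.

\bibitem{Gurvits} L.~Gurvits, \emph{On the complexity of mixed discriminants and related problems}, Proc. MFCS, pp.~447--458, 2005.

\bibitem{Harris} T.~E.~Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56, pp.~13--20, 1960.

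\bibitem{JSV} M.~Jerrum, A.~Sinclair and E.~Vigoda, \emph{A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries}, J. ACM 51, pp.~671--697, 2004.

\bibitem{Kasteleyn} P.~W.~Kasteleyn, \emph{Graph theory and crystal physics}, in: Graph Theory and Theoretical Physics, Academic Press, pp.~43--110, 1967.

\bibitem{NG} S.~Nov\'ak and R.~Garc\'ia-Patr\'on, \emph{Laplace expansions and tree decompositions: A faster polytime algorithm for shallow nearest-neighbour Boson Sampling}; arXiv:2412.18664.

\bibitem{OLFJ} C.~Oh, Y.~Lim, B.~Fefferman and L.~Jiang, \emph{Classical simulation of boson sampling based on graph structure}, Phys. Rev. Lett. 128, 190501, 2022.

\bibitem{OS} S.~Oum and P.~Seymour, \emph{Approximating clique-width and branch-width}, J. Combin. Theory Ser. B 96, pp.~514--528, 2006.

\bibitem{PSS} A.~Postnikov, B.~Shapiro and M.~Shapiro, \emph{Algebras of curvature forms on homogeneous manifolds}, Amer. Math. Soc. Transl. Ser. 2, vol.~194, pp.~227--235, 1999.

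\bibitem{Ryser} H.~J.~Ryser, \emph{Combinatorial Mathematics}, Mathematical Association of America, 1963.

\bibitem{ST} S.~H.~S{\ae}ther and J.~A.~Telle, \emph{Between treewidth and clique-width}, Algorithmica 75, pp.~218--253, 2016.

\bibitem{Schrijver} A.~Schrijver, \emph{A combinatorial algorithm minimizing submodular functions in strongly polynomial time}, J. Combin. Theory Ser. B 80, pp.~346--355, 2000.

\bibitem{SDV} Y.-Y.~Shi, L.-M.~Duan and G.~Vidal, \emph{Classical simulation of quantum many-body systems with a tree tensor network}, Phys. Rev. A 74, 022320, 2006.

\bibitem{TW} K.~Temme and P.~Wocjan, \emph{Efficient computation of the permanent of block factorizable matrices}, 2012; arXiv:1208.6589.

\bibitem{Valiant} L.~G.~Valiant, \emph{The complexity of computing the permanent}, Theoret. Comput. Sci. 8, pp.~189--201, 1979.

\bibitem{Vidal} G.~Vidal, \emph{Efficient classical simulation of slightly entangled quantum computations}, Phys. Rev. Lett. 91, 147902, 2003.

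\bibitem{WWT} Y.-H.~Wu, L.~Wang and H.-H.~Tu, \emph{Tensor network representations of parton wave functions}, 2019; arXiv:1910.11011.

\end{thebibliography}
\end{document}
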